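# The Complexity of Robust Uncapacitated Lot Sizing with Uncertain Production Costs and a Minimum Protection Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Romero Morales proposed a two-stage robust lot sizing model in which every scaled demand deviation is either zero or at least a protection level $\beta$. They stated that its polynomial solvability carries over to uncertain unit production costs. We show that it does not unless P = NP, and we determine what can be achieved instead. Suppose that only the production costs are uncertain, in symmetric non-negative intervals. The model is then NP-complete for $\beta=0$ and $\beta=1$, the classical continuous and discrete budgets, but $\Sigma_2^p$-complete for every fixed rational $\beta\in(0,1)$. The latter result holds with unit demands, time-invariant nominal production costs and arbitrarily small relative deviations. For every fixed rational $\beta>0$ we exclude a fully polynomial approximation scheme, unless P = NP. This is tight: we give a polynomial time approximation scheme for all $\beta$, and a fully polynomial one for $\beta=0$. If demand is uncertain as well, the model is $\Sigma_2^p$-complete already for $\beta=0$.

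*Keywords:* lot sizing, robust optimization, uncertainty budget, polynomial hierarchy, approximation schemes

## 1. Introduction

Uncertainty budgets owe much of their popularity to their tractability. Bertsimas and Sim [3, 4] bounded the total scaled deviation of the data, and showed that a polynomially solvable 0–1 problem remains so when its costs vary in this way. For two-stage problems, the shape of the budget matters. Goerigk, Lendl and Wulf [11] observe that continuous budgets on the costs keep such problems in NP, whereas discrete budgets make several NP-hard problems $\Sigma_3^p$-hard, see also [12]. Goerigk, Henke and Wulf [10] settle which two-stage selection problems are NP-hard under each type of budget. For arbitrary constraint matrices, two-stage problems with an integer first stage and continuous recourse are $\Sigma_2^p$-complete, see Poss et al. [17].

In this paper, the underlying problem is the $n$-period Uncapacitated Lot Sizing (ULS) problem. Period $i$ has demand $d_i$, setup cost $f_i$, unit production cost $p_i$ and unit holding cost $h_i$. With $I_0=0$, the problem reads

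$$
\min\Big\{\sum_{i=1}^n (f_iy_i+p_ix_i+h_iI_i)\;:\; I_{i-1}+x_i=I_i+d_i,\ \ 0\le x_i\le y_i\sum_{t=1}^n d_t,\ \ I_i\ge0,\ \ y_i\in\{0,1\}\Big\}.
$$

It is solvable in $\mathcal O(n^2)$ time [18]. Budgeted versions have been studied for uncertain demand [5] and, with NP-hardness results, for uncertain lead times [13].

Li and Romero Morales [16] introduced the ULS model with Uncertainty Range (ULSUR), where setups are chosen before demand is known and production afterwards. In addition to a budget, they require that at least $\Theta$ periods deviate, and that each of them deviates by a scaled amount of at least $\beta\in(0,1)$. The case $\Theta=0$ is called ULSUB. In their conclusion, they state that their theoretical results extend without difficulty to other uncertain data, including unit production costs.

We study this extension, and find that its complexity is governed by $\beta$. Table 1 summarizes the results. As usual, PTAS and FPTAS stand for polynomial and fully polynomial time approximation scheme.

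| Protection level | Decision problem | Approximation |
|---|---|---|
| $\beta=0$ | NP-complete | FPTAS |
| $0<\beta<1$ | $\Sigma_2^p$-complete, strongly NP-hard | PTAS, no FPTAS unless P = NP |
| $\beta=1$ | strongly NP-complete | PTAS, no FPTAS unless P = NP |

Table 1: Complexity for fixed rational $\beta$, when only the production costs are uncertain, in symmetric non-negative intervals.

Thus the uncertainty set of [16] lies between the two classical budget sets, but gives a harder problem than either of them, unless NP = coNP. Under the same assumption, the problem has no efficiently computable mixed-integer linear formulation. To our knowledge, this effect of a minimum deviation level has not been observed before, and $\Sigma_2^p$-completeness was not known for single-item uncapacitated lot sizing with budgeted uncertainty. It does not follow from [11, 12, 17], where hardness relies on an NP-hard nominal problem or on general constraints.

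The closest work in terms of technique is that of Caprara et al. [6]. They prove that knapsack interdiction is $\Sigma_2^p$-complete and strongly NP-hard, and that it has a PTAS. Lhomme et al. [15] transfer hardness of this kind to a robust selection problem. In a knapsack problem, items come with arbitrary weights, whereas here all periods enter the budget in the same way. Moreover, periods are not independent items, because a setup may serve any later demand. Overcoming these two differences is the main task in our lower and upper bounds, respectively.

Section 2 states the models and Section 3 collects their basic properties. We prove the lower bounds in Section 4 and give the approximation schemes in Section 5. Section 6 concludes.

## 2. Formulations

All data are non-negative rationals, and $d_1>0$. We use the following notation.

- $\tilde p_i>0$ and $\hat p_i\le\tilde p_i$: the nominal production cost and its maximum deviation, so that $p_i\in[\tilde p_i-\hat p_i,\tilde p_i+\hat p_i]$;
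- $\mathbf u$: the scaled deviation levels, with $p_i=\tilde p_i+u_i\hat p_i$;
- $\Gamma$, $\Theta\in\{0,\dots,n\}$ and $\beta\in[0,1]$: the budget, the range and the protection level, where $\beta\Theta\le\Gamma$;
- $h_{k,t-1}=\sum_{i=k}^{t-1}h_i$ and $\alpha_{kt}=\tilde p_k+h_{k,t-1}$, for $k\le t$;
- $Y$: a *plan*, i.e., a set of setup periods containing period 1, with setup cost $f(Y)$.

The uncertainty set of [16] is

$$
\mathcal U(\Gamma,\Theta,\beta)=\Big\{\mathbf u:\ \sum_i u_i\le\Gamma,\ \text{ and }\ \beta\mathbf z\le\mathbf u\le\mathbf z\ \text{ for some }\mathbf z\in\{0,1\}^n\text{ with }\sum_i z_i\ge\Theta\Big\}.
$$

Once the costs are known, each demand is served from its cheapest setup. The unit cost in period $t$ and the total cost are therefore

$$
c_t(Y,\mathbf u)=\min_{k\in Y,\ k\le t}(\alpha_{kt}+u_k\hat p_k),\qquad C(Y,\mathbf u)=f(Y)+\sum_{t=1}^n d_t\,c_t(Y,\mathbf u).
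$$

The model with uncertain production costs is

$$
(\text{ULSUR-P})\qquad \mathrm{OPT}=\min_Y C(Y),\qquad\text{where } C(Y)=\max_{\mathbf u\in\mathcal U(\Gamma,\Theta,\beta)}C(Y,\mathbf u).
$$

In the ULSUR-PD model, the maximum is also taken over demands $d_t=\tilde d_t+w_t\hat d_t$, where $\hat d_t\le\tilde d_t$ and $\mathbf w\in\mathcal U(\Gamma^d,\Theta^d,\beta)$. The decision version of either model asks whether OPT is at most a given number.

We do not build on the recursion in [16, Section 4], because it lets setups depend on how the budget is split, and can underestimate the optimum. For an example with uncertain demand only, let $\mathbf h=\mathbf 0$, $\mathbf f=(0,3,0)$, $\mathbf p=(3,1,1)$, $\tilde{\mathbf d}=(1,1,2)$, $\hat{\mathbf d}=(0,1,2)$, $\Gamma^d=1$ and $\Theta^d=0$. We may set up in period 3 for free. The plans $\{1,3\}$ and $\{1,2,3\}$ cost $8+3w_2+2w_3$ and $9+w_2+2w_3$, so the optimum is 11. The recursion decides on period 2 after the budget $b$ for the first two periods is fixed. It thus returns at most $\max_b\min\{10+b,11-b\}=10.5$.

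With an integer budget, the ULSUB model is nevertheless polynomially solvable. It suffices to apply [3] to the 0–1 variables that assign periods to regeneration intervals.

## 3. Properties

The first lemma is immediate from the definitions and from $\hat p_k\le\tilde p_k\le\alpha_{kt}$.

**Lemma 3.1.** *The cost $C(Y,\mathbf u)$ is non-decreasing in $\mathbf u$, and does not increase when a period with zero setup cost is added to $Y$. For $\mathbf u\in[0,1]^n$ and $s\le t$,*

$$
c_t(Y,\mathbf u)\le 2c_t(Y,\mathbf 0)\qquad\text{and}\qquad c_t(Y,\mathbf u)\le c_s(Y,\mathbf u)+h_{s,t-1}.
$$

Next, we show that the range acts as a second budget. Let $\mathcal D=\{0\}\cup[\beta,1]$, and define the *load* of $\mathbf v\in\mathcal D^n$ and the *capacity* by

$$
\mathbf r(\mathbf v)=\Big(\sum_i v_i,\ \sum_i(v_i-\beta)^+\Big),\qquad \mathbf R=(\Gamma,\ \Gamma-\beta\Theta).
$$

We call $\mathbf v\in\mathcal D^n$ *admissible* if $\mathbf r(\mathbf v)\le\mathbf R$.

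**Lemma 3.2.** *$C(Y)$ is the maximum of $C(Y,\mathbf v)$ over all admissible $\mathbf v$.*

*Proof.* Every $\mathbf u\in\mathcal U$ is admissible, because $\sum_i(u_i-\beta)^+=\sum_i(u_i-\beta z_i)\le\Gamma-\beta\Theta$. Conversely, let $\mathbf v$ be admissible. If it has at least $\Theta$ positive entries, then $\mathbf v\in\mathcal U$. Otherwise, extend its support to $\Theta$ periods and give the new periods level $\beta$. The entries now sum to $\beta\Theta+r_2(\mathbf v)\le\Gamma$, so the new vector is in $\mathcal U$. By Lemma 3.1, its cost is at least that of $\mathbf v$. □

**Proposition 3.3.** *The ULSUR-P and ULSUR-PD models are in $\Sigma_2^p$. For $\beta\in\{0,1\}$, the ULSUR-P model is in NP.*

*Proof.* Given $Y$, $\mathbf z$ and the demands, maximizing the cost over $\mathbf u$ is a linear program, with variables $c_t\le\alpha_{kt}+u_k\hat p_k$ for $k\in Y$, $k\le t$. The cost is linear in $\mathbf w$. Hence a worst-case $\mathbf w$ can be taken at a vertex of one of the polytopes forming $\mathcal U(\Gamma^d,\Theta^d,\beta)$, and has polynomial size. Thus $(\mathbf z,\mathbf w)$ certifies that the worst-case cost of $Y$ exceeds a threshold, which proves the first claim.

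For the second claim, we compute $C(Y)$ in polynomial time. If $\beta=0$, we solve the linear program with $\mathbf z=\mathbf 1$. If $\beta=1$, then $c_t(Y,\mathbf u)$ is one of the $2t$ numbers $\alpha_{kt}$ and $\alpha_{kt}+\hat p_k$, and together with $u_{t+1}$ it determines $c_{t+1}(Y,\mathbf u)$. Hence $C(Y)$ is obtained from a longest path through the states $(t,\,c_t,\,\sum_{i\le t}u_i)$. □

## 4. Lower bounds

Fix a rational $\delta\in(0,1]$. In all instances of this section, $\tilde p_i=P$ for every $i$, where $P=\lceil\max_i\hat p_i/\delta\rceil$. Nominal production costs are thus time-invariant, and $\hat p_i\le\delta\tilde p_i$. Values of $f_i$, $h_i$, $\hat p_i$ and $\hat d_i$ that we do not specify are zero.

The horizon is a concatenation of *segments*, each starting with a period that has $f_i=\hat p_i=0$. By Lemma 3.1, we only need to consider plans containing all periods with zero setup cost. The first period of a segment then produces at the lowest possible cost $P$, so each demand can be served within its own segment.

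### 4.1. The second level of the polynomial hierarchy

We reduce from Generalized Subset Sum, which is $\Sigma_2^p$-complete [2]. Given non-negative integers $a_1,\dots,a_m$, $b_1,\dots,b_q$ and $T$, it asks whether some $X\subseteq\{1,\dots,m\}$ satisfies $a(X)+b(S)\ne T$ for all $S\subseteq\{1,\dots,q\}$. Here $a(X)=\sum_{i\in X}a_i$, and similarly for $b(S)$. Negative coefficients, if allowed, can be removed by complementing variables.

We assume that $a_i>0$ and $q\ge1$. After appending $b_{q+1}=\dots=b_{2q}=0$, we may let $S$ range over the $q$-element subsets of $\{1,\dots,2q\}$.

The idea is that $\beta$ limits the number of deviating periods while leaving their levels continuous. The adversary then faces a continuous knapsack problem with a cardinality constraint, which is known to be NP-hard [9]. The setup decisions shift the capacity of this knapsack.

**Theorem 4.1.** *The following statements hold for instances with unit nominal demands, time-invariant nominal production costs, $\hat p_i\le\delta\tilde p_i$ and integer budgets.*

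1. *For every fixed rational $\beta\in(0,1)$, the ULSUR-P model is $\Sigma_2^p$-complete, both for $\Theta=0$ and for $\Theta>\Gamma$.*
2. *For every fixed rational $\beta\in[0,1)$, the ULSUR-PD model is $\Sigma_2^p$-complete, even if $\Theta=\Theta^d=0$ and $\hat d_i\in\{0,1\}$.*

*Proof.* Membership is given by Proposition 3.3. Let $\mu=\beta$ if $\beta>0$, and $\mu=1/2$ otherwise. Define

$$
\rho=\frac\mu4,\qquad \eta=\frac{\min\{\mu,1-\mu\}}{2\,(1+T+\sum_i a_i+\sum_j b_j)},\qquad \sigma_j=\mu+\eta b_j,\qquad m'=m+\Big\lceil\frac1{1-\mu}\Big\rceil .
$$

Choose $\bar s\in[\mu,1]$ such that

$$
\Gamma=(m+q)\mu+\eta T+(m'-m)\bar s
$$

is an integer. This is possible because $(m'-m)(1-\mu)\ge1$. We create three types of segments, with unit demand in every period.

- *Type A, for $i=1,\dots,m$.* There are three periods. The first has holding cost $2\eta a_i$. The second has setup cost $3\eta a_i$ and holding cost $2\mu$. The third has $\hat p=2$.
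- *Type B, for $i=m+1,\dots,m'$.* There are two periods. The first has holding cost $2\bar s$, and the second has $\hat p=2$.
- *Type C, for $j=1,\dots,2q$.* There are two periods. The first has holding cost $\sigma_j+\rho$, and the second has $\hat p=1+\rho/\sigma_j$.

Identify a plan $Y$ with the set $X$ of type A segments whose second period is *not* set up. Put $s_i=\mu+\eta a_i$ for $i\in X$, $s_i=\mu$ for the other $i\le m$, and $s_i=\bar s$ for $i>m$. All $s_i$ and $\sigma_j$ lie in $[\mu,1]$. For $|S|=q$,

$$
\Gamma-\sum_{i=1}^{m'}s_i-\sum_{j\in S}\sigma_j=\eta\,\big(T-a(X)-b(S)\big). \tag{1}
$$

Write $u_i$ for the deviation level in the last period of segment $i$ of type A or B, and $v_j$ for that in segment $j$ of type C. No other level affects the cost. We now compute the cost of each segment in excess of $P$ per unit.

In types A and B, the last period contributes $2\min\{u_i,s_i\}=s_i+u_i-|u_i-s_i|$. The second period of type A contributes $2\eta a_i$ if $i\in X$, and $3\eta a_i$ otherwise. In both cases, a type A segment costs $\mu+3\eta a_i+u_i-|u_i-s_i|$.

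A type C segment costs $v_j+e_j(v_j)$, where $e_j(v)=(1+\rho/\sigma_j)\min\{v,\sigma_j\}-v$. This function has slope $\rho/\sigma_j\ge\rho$ up to $\sigma_j$, and slope $-1$ afterwards. Therefore,

$$
e_j(0)=0,\qquad e_j(\sigma_j)=\rho,\qquad e_j(v)\le\rho-\rho|v-\sigma_j|. \tag{2}
$$

Let $E=\sum_i|u_i-s_i|$ and $\Delta=\Gamma-\sum_iu_i-\sum_jv_j\ge0$. Summing over the segments gives a constant $K$, computable in polynomial time and independent of the plan and the scenario, such that

$$
K-C(Y,\mathbf u)=\Delta+E+q\rho-\sum_je_j(v_j). \tag{3}
$$

Suppose first that $a(X)+b(S)=T$ for some $S$ with $|S|=q$. Take $u_i=s_i$ for all $i$, take $v_j=\sigma_j$ for $j\in S$, and set all other levels to zero. By (1), this scenario uses exactly the budget. By (3), $C(Y)\ge K$.

Suppose now that there is no such set. We show that $C(Y)\le K-\rho\eta$. Take any scenario and let $S=\{j:v_j>0\}$. We distinguish three cases.

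If $|S|<q$, the right-hand side of (3) is at least $\rho$.

If $|S|=q+k$ with $k\ge1$, we use that $v_j\ge\beta=\mu$ for $j\in S$. Then

$$
\sum_iu_i\le\Gamma-(q+k)\mu\le\sum_is_i+\eta T-k\mu .
$$

Hence $E\ge k\mu-\eta T\ge k\mu/2=2k\rho$, and the right-hand side of (3) is at least $2k\rho-k\rho\ge\rho$.

If $|S|=q$, then (2), the triangle inequality and (1) give

$$
K-C(Y,\mathbf u)\ \ge\ \rho\Big(\Delta+E+\sum_{j\in S}|v_j-\sigma_j|+\sum_{j\notin S}v_j\Big)\ \ge\ \rho\eta\,|T-a(X)-b(S)|\ \ge\ \rho\eta. \tag{4}
$$

Thus $\mathrm{OPT}\le K-\rho\eta$ if and only if the Generalized Subset Sum instance is a yes-instance. The scenario of cost $K$ has $m'+q$ positive levels, and $\beta(m'+q)\le\Gamma<m'+q$. The argument therefore applies to both $\Theta=0$ and $\Theta=m'+q$. This proves statement 1.

For statement 2, halve the holding cost and $\hat p$ in each type C segment, give its second period $\hat d=1$, and let $\Gamma^d=q$. That period now costs

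$$
(1+w_j)\Big(P+\tfrac12\big(v_j+e_j(v_j)\big)\Big).
$$

This is linear and increasing in $w_j$. We may therefore take $\mathbf w$ to be the indicator vector of a set $S$ of exactly $q$ type C segments.

For $j\in S$, the segment costs $P$ more than before. For $j\notin S$, its excess cost is at most $\frac58v_j\le v_j-\rho v_j$. Replace $K$ by $K+qP$. If no $q$-element set completes $X$ to the sum $T$, then (4) holds for every scenario, with $S$ now defined by $\mathbf w$. If such a set exists, its indicator vector and the levels chosen above give cost $K$. No lower bound on the positive levels was used, so the argument includes $\beta=0$. □

**Corollary 4.2.** *Fix a rational $\beta\in(0,1)$. In the ULSUR-P model, computing $C(Y)$ for a given plan is NP-hard. Unless NP = coNP, no polynomial time algorithm transforms each instance into a mixed-integer linear minimization problem with the same optimal value.*

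*Proof.* For $m=0$, the construction reduces Subset Sum to the evaluation of one plan. A transformation as stated would place the decision problem in NP, so that $\mathrm{coNP}\subseteq\Sigma_2^p=\mathrm{NP}$. □

### 4.2. Strong NP-hardness

Theorem 4.1 relies on numbers with many digits. The next result does not. Its encoding of a graph by numbers with distinct pairwise sums follows Caprara et al. [6].

**Theorem 4.3.** *For every fixed rational $\beta\in(0,1]$, the ULSUR-P model is strongly NP-hard and has no FPTAS unless P = NP. This holds with $\Theta=0$, time-invariant nominal production costs and $\hat p_i\le\delta\tilde p_i$.*

*Proof.* We reduce from Vertex Cover on a graph with vertices $1,\dots,N$. Let $\gamma_i=i+2Ni^2$ and $Q=5\gamma_N$. For $i\ne j$, the sum $\gamma_i+\gamma_j$ determines $i+j$, which is its remainder modulo $2N$. It then determines $i^2+j^2$, and hence $\{i,j\}$.

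Create an item of weight $2Q+\gamma_i$ for each vertex $i$, an item of weight $5Q-\gamma_i-\gamma_j$ for each edge $\{i,j\}$, and one extra item of weight $9Q-1$.

We claim that a set of items weighs $9Q$ if and only if it consists of an edge and its two endpoints. Sufficiency is clear. A set of weight $9Q$ cannot contain the extra item, and it contains $k\le4$ vertices and $l\le1$ edges. Its weight differs from $(2k+5l)Q$ by at most $4\gamma_N<Q$. Hence $2k+5l=9$, so $k=2$ and $l=1$. The claim follows because pairwise sums are distinct.

For an item of weight $\omega$, create a segment whose first period has holding cost $(N+1)\omega$. It is followed by $\omega$ periods with $\hat p=\lceil(N+1)\omega/\beta\rceil$. For a vertex item only, add a final period with setup cost 1. Demand is 1 in the first and last periods of each segment, and zero elsewhere. Let $\Gamma=9Q\beta$.

Identify a plan with the set $X$ of vertices whose final period is set up. The last demand of a segment costs $P+(N+1)\omega$ if the item is not in $X$ and all its $\omega$ uncertain periods deviate. Otherwise it costs $P$. At most $9Q$ periods can deviate, and any $9Q$ periods can deviate at level $\beta$.

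The adversary therefore selects items outside $X$ of maximum total weight not exceeding $9Q$. By the claim, this weight is $9Q-1$ if $X$ is a vertex cover, and $9Q$ otherwise. For a known constant $K$, we obtain

$$
C(Y)=\begin{cases}K+|X|&\text{if $X$ is a vertex cover,}\\ K+|X|+N+1&\text{otherwise.}\end{cases}
$$

Thus optimal plans correspond to minimum vertex covers. The horizon, the data and $K$ are polynomially bounded in $N$. An FPTAS with relative error below $1/(K+N)$ would return an optimal plan, once the free setups are added to its output. □

### 4.3. The continuous budget

**Proposition 4.4.** *For $\beta=0$, the ULSUR-P model is NP-hard, even if $\Gamma=1$.*

*Proof.* Take a Partition instance with positive integers $a_2,\dots,a_n$ summing to $2A$. Use one segment, with $h_1=3A$, with $f_k=a_k$ and $\hat p_k=A^2/a_k$ for $k\ge2$, and with unit demand in periods 1 and $n$ only.

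The plan $\{1\}$ costs $2P+3A$. For any other plan, let $x=f(Y)$. Then $\min_{k\in Y\setminus\{1\}}u_k/a_k\le1/x$, with equality for $u_k=a_k/x$. Hence $C(Y)=2P+x+\min\{3A,A^2/x\}$. This is at most $2P+2A$ if and only if $x=A$. □

## 5. The solution approach

We now show that the approximation bound of Theorem 4.3 cannot be strengthened to a constant factor, and does not extend to $\beta=0$. Let $V>0$ be the optimal value of the nominal ULS problem. By Lemma 3.1, $V\le\mathrm{OPT}\le2V$.

**Theorem 5.1.** *The ULSUR-P model, with $\hat p_i\le\tilde p_i$ and with $\Gamma$, $\Theta$ and $\beta$ part of the input, has a PTAS.*

Regeneration intervals change with the scenario, so we need a different decomposition. Fix $\varepsilon\le1/12$ with $1/\varepsilon$ an integer. Quantities that depend only on $\varepsilon$ are called constant.

### 5.1. Subplans

A *subplan* $\pi$ consists of

- an interval $[s,e]$ and a set of setups $Z\subseteq[s,e]$;
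- a *source* $\iota<s$, except that for $s=1$ there is no source and we require $1\in Z$;
- a set of *checkpoints* in $[s,e]$ that contains $s$.

For $t\in[s,e]$, let $\langle t\rangle$ be the last checkpoint not after $t$, and define

$$
\bar c_t(\mathbf u)=\min\Big\{\alpha_{\iota t}+\hat p_\iota,\ \min_{k\in Z,\,k\le t}(\alpha_{kt}+u_k\hat p_k)\Big\},\qquad
g_\pi(\mathbf u)=f(Z)+\sum_{t=s}^ed_t\big(\bar c_{\langle t\rangle}(\mathbf u)+h_{\langle t\rangle,t-1}\big).
$$

The source is charged its highest cost, so $g_\pi$ depends only on the levels in $Z$. We have $\bar c_t(\mathbf 0)\le\bar c_t(\mathbf u)\le2\bar c_t(\mathbf 0)$, and the same bounds hold for $g_\pi$.

A *chain* $\mathcal C$ is a sequence of subplans whose intervals partition the horizon in order, such that each source is either a setup or the source of the preceding subplan. Let $G(\mathcal C)$ be the maximum of $\sum_{\pi\in\mathcal C}g_\pi(\mathbf u)$ over admissible $\mathbf u$. The union $Y$ of the setup sets contains every source. Hence Lemmas 3.1 and 3.2 give $C(Y)\le G(\mathcal C)$.

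The next lemma uses the shifting idea of Hochbaum and Maass [14], on a time scale defined by an optimal plan.

**Lemma 5.2.** *There is a chain $\mathcal C$ with at most $M=12/\varepsilon^3$ checkpoints per subplan and $G(\mathcal C)\le(1+7\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $Y^\star$ be optimal. Write $c_t(\mathbf u)=c_t(Y^\star,\mathbf u)$ and $c_t=c_t(\mathbf 0)$, so that $\sum_td_tc_t\le\mathrm{OPT}$. Define $\tau_t=2h_{1,t-1}-c_t$. By Lemma 3.1, for $x\le t$,

$$
\tau_t-\tau_x=2h_{x,t-1}+c_x-c_t\ \ge\ \max\{h_{x,t-1},\ c_x-c_t\}.
$$

In particular, $\tau$ is non-decreasing. Divide the horizon into consecutive *phases*, where the phase starting at $x$ contains all $t\ge x$ with $\tau_t-\tau_x\le c_x/2$. Within this phase,

$$
c_t\ge c_x/2\qquad\text{and}\qquad h_{x,t-1}\le c_x/2. \tag{5}
$$

Form consecutive groups of $12/\varepsilon$ phases, the last group possibly being shorter, and number them. For some residue modulo $1/\varepsilon$, the groups with that residue contribute at most $\varepsilon\mathrm{OPT}$ to $\sum_td_tc_t$. Mark these groups.

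Start a subplan in period 1 and at the beginning of each marked group. Each subplan has at most $12/\varepsilon^2$ phases. Give the subplan on $[s,e]$ the setups $Y^\star\cap[s,e]$. As its source $\iota$, take the period $k\in Y^\star$, $k<s$, that minimizes $\alpha_{ks}$, breaking ties by smallest index. Since $\alpha_{kt}-\alpha_{k't}$ does not depend on $t$, the source is also the minimizer for all $t\ge s$. It follows that the subplans form a chain.

We first bound the loss caused by the sources. A nominally cheapest setup for $t$ lies in $Z\cup\{\iota\}$. Thus $\bar c_t(\mathbf u)\le2c_t$, and $\bar c_t(\mathbf u)-c_t(\mathbf u)\le c_t$.

Suppose that $\bar c_t(\mathbf u)-c_t(\mathbf u)>\varepsilon c_t$. We show that $t$ lies in a marked group. The minimum defining $c_t(\mathbf u)$ must be attained before $s$, so $s>1$. With $A=\alpha_{\iota s}$, we have

$$
c_t(\mathbf u)\ge A+h_{s,t-1}\qquad\text{and}\qquad\bar c_t(\mathbf u)\le2A+h_{s,t-1}.
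$$

Hence $\varepsilon c_t<A$. For every $x\in[s,t]$, Lemma 3.1 gives

$$
A+h_{s,t-1}\le c_t(\mathbf u)\le2c_x+h_{x,t-1}.
$$

Thus $c_x\ge A/2$, and taking $x=t$ gives $h_{s,t-1}\le2c_t-A$. Since $c_s\le A$, we obtain $\tau_t-\tau_s\le3c_t<3A/\varepsilon$.

On the other hand, from the start $x\in[s,t]$ of a phase to the start of the next, $\tau$ grows by more than $c_x/2\ge A/4$. Therefore $t$ lies in the first $12/\varepsilon$ phases of its subplan, which form a marked group. Summing over marked and unmarked periods gives

$$
\sum_td_t\big(\bar c_t(\mathbf u)-c_t(\mathbf u)\big)\le2\varepsilon\,\mathrm{OPT}. \tag{6}
$$

It remains to choose the checkpoints. Consider a phase $[x,x']$ with total demand $D$. Make $x$ a checkpoint. After a checkpoint $k$, take as the next one the first $t\le x'$ with $d_{k+1}+\dots+d_t>\varepsilon D$, if there is one. This gives at most $1/\varepsilon$ checkpoints in the phase. Each run of other periods has total demand at most $\varepsilon D$.

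The sequence $\psi_t=\bar c_t(\mathbf u)-h_{x,t-1}$ is non-increasing on the phase. By telescoping and (5), the loss caused by the checkpoints is

$$
\sum_{t=x}^{x'}d_t(\psi_{\langle t\rangle}-\psi_t)\le\varepsilon D(\psi_x-\psi_{x'})\le\varepsilon D\Big(2c_x+\frac{c_x}2\Big)\le5\varepsilon\sum_{t=x}^{x'}d_tc_t .
$$

Together with (6), this yields $\sum_\pi g_\pi(\mathbf u)\le C(Y^\star,\mathbf u)+7\varepsilon\mathrm{OPT}$ for every admissible $\mathbf u$. □

**Lemma 5.3.** *In polynomial time, one can list a family $\mathcal P$ of subplans, each with at most $M$ checkpoints, that contains a chain $\mathcal C^\star$ with $G(\mathcal C^\star)\le(1+2\varepsilon)(1+7\varepsilon)\mathrm{OPT}$.*

*Proof.* Consider a subplan of the chain in Lemma 5.2. For each checkpoint $t$, let $A_t=\bar c_t(\mathbf 0)$. This is one of the at most $2n$ numbers $\alpha_{kt}$ and $\alpha_{kt}+\hat p_k$.

The *class* of a period $k\in[s,e]$ is a vector with one entry per checkpoint $t$. The entry is $\infty$ if $k>t$ or $\alpha_{kt}>2A_t$. Otherwise it is

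$$
\Big(\Big\lfloor\frac{\alpha_{kt}}{\varepsilon A_t}\Big\rfloor,\ \Big\lfloor\frac{\hat p_k}{\varepsilon A_t}\Big\rfloor\Big)\in\{0,\dots,2/\varepsilon\}^2 .
$$

The number of classes is bounded by a constant.

Replace $Z$ by a set $Z'\subseteq[s,e]$ with equally many periods of each class. Retain the next subplan's source if it belongs to $Z$, and fill the other places with the periods of smallest setup cost, breaking ties by index. Then $f(Z')\le f(Z)$. If $s=1$, period 1 is alone in its class and is retained. Doing this in every subplan gives a chain $\mathcal C^\star$.

A new subplan is determined by its interval, its source, the next source, its checkpoints, the values $A_t$ and the number of setups in each class. There are polynomially many choices, and we list the resulting subplans as $\mathcal P$.

Let $\phi$ be a permutation of the periods that maps each $Z$ onto $Z'$ and preserves classes. If $\mathbf u'$ is admissible, so is the vector given by $u_k=u'_{\phi(k)}$. Suppose that, at a checkpoint $t$, the minimum $\bar c_t(\mathbf u)$ is attained by $k\in Z$. Then $\alpha_{kt}\le2A_t$, so the entry of $k$ is finite. Hence $\phi(k)\le t$, and the new subplan satisfies

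$$
\bar c_t'(\mathbf u')\le\bar c_t(\mathbf u)+2\varepsilon A_t\le(1+2\varepsilon)\bar c_t(\mathbf u).
$$

The same bound holds if the minimum is attained by the source. Summing proves the lemma. □

**Lemma 5.4.** *For each $\pi\in\mathcal P$, one can compute in polynomial time a set $\mathcal A_\pi\subseteq\mathcal D^n$ of at most $(1+1/\varepsilon)^M$ vectors supported on $Z$, including $\mathbf 0$, with the following property. For every $\mathbf u\in\mathcal D^n$, some $\mathbf v\in\mathcal A_\pi$ satisfies $\mathbf v\le\mathbf u$ and $g_\pi(\mathbf u)\le(1+\varepsilon)g_\pi(\mathbf v)$.*

*Proof.* Choose $j_t\in\{0,\dots,1/\varepsilon\}$ for each checkpoint $t$, and require $\bar c_t(\mathbf v)\ge(1+j_t\varepsilon)\bar c_t(\mathbf 0)$. If these conditions can be satisfied in $\mathcal D^n$, they amount to lower bounds on the individual $v_k$, $k\in Z$. They then have a least solution in $\mathcal D^n$, which we put in $\mathcal A_\pi$.

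Given $\mathbf u$, take the largest $j_t$ that it satisfies at each checkpoint. The corresponding $\mathbf v$ has $\mathbf v\le\mathbf u$ and $\bar c_t(\mathbf u)\le\bar c_t(\mathbf v)+\varepsilon\bar c_t(\mathbf 0)\le(1+\varepsilon)\bar c_t(\mathbf v)$. □

### 5.2. The dynamic program

For a chain in $\mathcal P$, let

$$
W(\mathcal C)=\max\Big\{\sum_{\pi\in\mathcal C}g_\pi(\mathbf v_\pi):\ \mathbf v_\pi\in\mathcal A_\pi,\ \ \sum_{\pi\in\mathcal C}\mathbf r(\mathbf v_\pi)\le\mathbf R\Big\}.
$$

Loads are monotone, and additive over disjoint supports. Hence Lemma 5.4 gives $W(\mathcal C)\le G(\mathcal C)\le(1+\varepsilon)W(\mathcal C)$.

To minimize $W$, we enumerate the expensive subplans and treat the others by linear programming, as in approximation schemes for interdiction [6, 7]. What remains is a min-max path problem with a constant number of scenarios, for which rounding is standard [1].

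*Proof of Theorem 5.1.* Since $\varepsilon\le1/12$, we have $W(\mathcal C^\star)\le2\,\mathrm{OPT}\le4V$. Call $\pi$ *large* if $g_\pi(\mathbf 0)>\varepsilon V$, and *small* otherwise. The chain $\mathcal C^\star$ has at most $4/\varepsilon$ large subplans. We enumerate all sets $\mathcal L\subseteq\mathcal P$ of at most that many large subplans.

A *case* $\sigma$ is a choice of $\mathbf v_\pi\in\mathcal A_\pi$ for all $\pi\in\mathcal L$, with total load at most $\mathbf R$. The number of cases is bounded by a constant. Let $g^\sigma=\sum_{\pi\in\mathcal L}g_\pi(\mathbf v_\pi)$, and let $\mathbf R^\sigma\ge\mathbf 0$ be the remaining capacity. Given multipliers $\boldsymbol\lambda^\sigma\in\mathbb R^2_+$, define for each small $\pi$

$$
\ell^\sigma(\pi)=\max\big\{g_\pi(\mathbf v)-\boldsymbol\lambda^\sigma\cdot\mathbf r(\mathbf v):\ \mathbf v\in\mathcal A_\pi,\ \mathbf r(\mathbf v)\le\mathbf R^\sigma\big\}\ \ge0 .
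$$

For any multipliers, every chain whose set of large subplans is $\mathcal L$ satisfies

$$
W(\mathcal C)\le\widehat W(\mathcal C):=\max_\sigma\Big\{g^\sigma+\boldsymbol\lambda^\sigma\cdot\mathbf R^\sigma+\sum_{\pi\in\mathcal C\setminus\mathcal L}\ell^\sigma(\pi)\Big\}. \tag{7}
$$

We show that (7) is nearly tight for $\mathcal C^\star$, for multipliers from a list of constant length. Take the correct $\mathcal L$ and fix $\sigma$. Consider the linear program that chooses, for each small $\pi\in\mathcal C^\star$, a probability distribution on the vectors allowed in $\ell^\sigma(\pi)$. It maximizes the expected total cost, subject to an expected total load of at most $\mathbf R^\sigma$. Let $L^\sigma$ be its value.

There is one equation per subplan and there are two load constraints. A basic optimal solution therefore uses more than one vector for at most two subplans. Assigning $\mathbf 0$ to those subplans keeps the load feasible and loses at most $\varepsilon V$ for each, because $g_\pi(\mathbf v)\le2g_\pi(\mathbf 0)$. Thus

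$$
g^\sigma+L^\sigma\le W(\mathcal C^\star)+2\varepsilon V\le5V .
$$

By duality, some $\boldsymbol\lambda^\sigma$ satisfies $\boldsymbol\lambda^\sigma\cdot\mathbf R^\sigma+\sum_{\pi\in\mathcal C^\star\setminus\mathcal L}\ell^\sigma(\pi)=L^\sigma$. If $R_i^\sigma=0$, all allowed vectors have $r_i=0$, and we take $\lambda_i^\sigma=0$. Otherwise, we increase $\lambda^\sigma_i$ until $\lambda_i^\sigma R_i^\sigma$ is a multiple of $\varepsilon V$, which is at most $5V$. No $\ell^\sigma(\pi)$ increases. This leaves at most $(1+5/\varepsilon)^2$ choices per case, and for one combination of them,

$$
\widehat W(\mathcal C^\star)\le W(\mathcal C^\star)+4\varepsilon V .
$$

We enumerate all combinations. For each, we round every $\ell^\sigma(\pi)$ up to a multiple of $\varepsilon V/n$. This preserves (7) and adds at most $\varepsilon V$ to $\widehat W$.

We then build chains from left to right, using the small subplans and the members of $\mathcal L$. A state records the next period, the next source, the number of members of $\mathcal L$ used, and the rounded partial sum for each case. Partial sums above $5V$ are discarded, which does not exclude $\mathcal C^\star$. There are polynomially many states. A final state that has used all of $\mathcal L$ determines the rounded bound (7).

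Over all enumerations, take a chain with the smallest rounded bound, and let $Y$ be its set of setups. Then

$$
C(Y)\le(1+\varepsilon)\big(W(\mathcal C^\star)+5\varepsilon V\big)\le(1+\varepsilon)\big((1+2\varepsilon)(1+7\varepsilon)+5\varepsilon\big)\mathrm{OPT}\le(1+18\varepsilon)\mathrm{OPT}.\qquad\square
$$

### 5.3. The continuous budget

We use the FPTAS of Chubanov et al. [8] for single-item capacitated lot sizing with integer quantities and non-decreasing, polynomially computable production and holding cost functions.

**Proposition 5.5.** *For $\beta=0$, the ULSUR-P model has an FPTAS.*

*Proof.* Assume $\Gamma>0$, since otherwise the problem is nominal. The set $\mathcal U$ is a polytope, so for a fixed plan we may exchange the maximum over $\mathbf u$ with the minimum over $(\mathbf x,\mathbf I)$. Dualizing the maximum as in [3] gives

$$
\mathrm{OPT}=\min_{\theta\ge0}\{\Gamma\theta+F(\theta)\}.
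$$

Here $F(\theta)$ is the value of the deterministic problem in which producing $x>0$ units in period $k$ costs $f_k+\tilde p_kx+(\hat p_kx-\theta)^+$. Moreover, any solution of that problem with cost $F'$ yields a plan with $C(Y)\le\Gamma\theta+F'$.

The function $F$ is non-increasing, and an optimal $\theta$ satisfies $\Gamma\theta\le2V$. Restricting $\theta$ to the values $j\varepsilon V/\Gamma$, $j=0,\dots,2/\varepsilon$, therefore loses at most $\varepsilon V$.

For fixed $\theta$ and fixed setups, we have a network flow problem with convex piecewise linear costs. It has an integer optimal solution once quantities are multiplied by a common denominator of the demands and the breakpoints $\theta/\hat p_k$, $\hat p_k>0$. This denominator has polynomial encoding length. We apply [8] for each $\theta$, with capacities equal to the total demand, and keep the best bound. It is at most $(1+\varepsilon)^2\mathrm{OPT}$. □

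## 6. Conclusion

We have classified the model of Li and Romero Morales when the uncertainty lies in the unit production costs. Any fixed rational protection level strictly between 0 and 1, including the value $0.2$ used in their experiments, makes the model $\Sigma_2^p$-complete, while both endpoints give NP-complete problems. A positive protection level also lowers the best possible guarantee from an FPTAS to a PTAS, unless P = NP.

Our PTAS serves to locate this boundary, and its running time is far from practical. Its analysis uses that a cost deviation is bounded by the nominal cost, and that demand is known. We leave open whether a PTAS exists for unbounded upward deviations, and whether one exists for the ULSUR-PD model.
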